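# How many layers does a neutron detector need to measure the mean wavelength of an unknown spectrum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counts along a multilayer neutron detector determine the wavelength of a monochromatic beam at the parametric rate. We ask how well they determine the mean wavelength when the spectrum is only known to lie in a band, and how the detector should then be built.

With $N$ expected neutrons, the smallest worst-case mean squared error over all detectors and estimators is asymptotically an explicit constant times $\log N/N$. It is attained by an asymptotically normal estimator with $(\kappa+o(1))\log N$ layers of unequal thickness, and no smaller multiple of $\log N$ will do. Both constants are given by elliptic integrals. With $k\le\log N$ layers the best error is of order $kN^{-2k/(2k+1)}$, uniformly in $k$. Identical layers of a fixed thickness lose a power of $N$, however many are used, and we find this power.

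## 1 Introduction

A multilayer detector is a stack of boron-10 films, each of which counts the neutrons it absorbs. Long wavelengths are absorbed earlier than short ones, so the counts carry spectral information. Anevski *et al.* (2016) modelled them as a sequentially thinned Poisson process. For a monochromatic beam and identical layers they proved asymptotic normality of the maximum likelihood estimator (mle) of the wavelength. They also concluded that 10–20 layers suffice in their setting.

Real beams have a spread of wavelengths, and the natural replacement for the wavelength is then the mean $\theta$ of the spectrum. Since the absorption cross-section is proportional to the wavelength, $\theta$ governs the reaction rate in a thin sample. The monochromatic mle does not estimate $\theta$. In an infinitely deep detector it matches the mean index of the absorbing layer, which is a strictly convex, decreasing function of the wavelength. Its limit is therefore below $\theta$ for every beam that is not monochromatic.

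The closest earlier work is Anevski & Pastukhov (2018), who estimate a spectrum with a known number $s$ of lines from $2s-1$ layers. Piscitelli & Van Esch (2013) choose layer thicknesses to maximise detection efficiency, and Kulldorff (1961) treats optimal grouping for a single exponential law. For general exponential and power series mixtures, Roueff & Rydén (2005) and Rebafka & Roueff (2015) estimate the whole mixing density, at logarithmic rates. Brown & Grabovsky (2024) and Zhang (2026) study what inexact values of a Laplace transform determine, with deterministic errors.

Donoho & Liu (1991) and Polyanskiy & Wu (2021) characterise the minimax risk of a linear functional in a given experiment, up to a constant factor, by a modulus of continuity. Exact risks of order $\log N/N$ are known for densities analytic around the whole real line, cf. Golubev & Levit (1996). These results give neither the rate nor the constant here, where the experiment must also be chosen. To our knowledge the problem has not been studied before.

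The paper makes two contributions. First, it finds the exact asymptotic risk of the best detector and the sharp number of layers needed to reach it. Second, it quantifies the loss from using fewer layers or identical layers.

Section 2 sets up the model. Section 3 states the optimal risk and number of layers in Theorem 1, a confidence interval in Corollary 1, and the results for restricted detectors in Theorems 2 and 3. Section 4 evaluates the constants and Section 5 discusses what remains open. The proofs are collected in the Appendix.

## 2 Scheme of a detector with unequal layers

Fix $0<a<b<\infty$. A *spectrum* is any probability measure $\nu$ on $[a,b]$, and its mean wavelength is $\theta=\theta(\nu)=\int\mu\,d\nu(\mu)$. We take the cross-section as known, and scale thickness so that a neutron of wavelength $\mu$ passes a thickness $x$ with probability $e^{-\mu x}$. The depth $Z$ at which a neutron is absorbed has density
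$$
f_\nu(x)=\int\mu e^{-\mu x}d\nu(\mu),\qquad \theta e^{-bx}\le f_\nu(x)\le\theta e^{-ax}.\tag{1}
$$

A detector $D$ with $k$ layers is a sequence of depths $0=x_0<x_1<\dots<x_k<\infty$. A final counter records the transmitted neutrons, and we put $x_{k+1}=\infty$. Let
$$
p_i(\mu)=e^{-\mu x_{i-1}}-e^{-\mu x_i},\qquad p_i(\nu)=\int p_i\,d\nu,\qquad i=1,\dots,k+1 .
$$
The beam is a Poisson process, and $N$ is the expected number of incident neutrons. By multinomial thinning, the counts $X_1,\dots,X_{k+1}$ are independent Poisson variables with means $Np_i(\nu)$. Define
$$
R(N,D)=\inf_{\hat\theta}\sup_\nu \mathbb E_\nu(\hat\theta-\theta(\nu))^2 ,
$$
where the infimum is over all estimators. Let $R_k(N)$ be the infimum of $R(N,D)$ over detectors with at most $k$ layers, and let $R_\infty(N)=\inf_kR_k(N)$.

Our lower bounds allow the estimator to know $N$. Our upper bounds use $N$ only to design the detector and its weights, and for this a value correct within a fixed factor suffices.

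The final counter can be replaced by one more layer, of thickness $3a^{-1}\log N$. Some neutron escapes this layer with probability at most $N^{-2}$, so the risk of an estimator with values in $[a,b]$ changes by $O(N^{-2})$.

## 3 Inference for the mean wavelength

### 3.1 Weighted counts

A *weight* for $D$ is a real function $g$ that takes a constant value $g_i$ on each $[x_{i-1},x_i)$. With $S=\sum_iX_i$, put
$$
\hat\theta_g=\frac1S\sum_{i=1}^{k+1}g_iX_i ,
$$
and $\hat\theta_g=a$ if $S=0$. Write $\mathcal L$ for the Laplace transform and $F_g=1-\mathcal Lg$. The bias of $g(Z)$ at wavelength $\mu$ is $-H_g(\mu)$, where
$$
H_g(\mu)=\mu F_g(\mu)=\mu-\sum_{i=1}^{k+1}g_ip_i(\mu)=\mu-\sum_{j=0}^kc_je^{-\mu x_j},\tag{2}
$$
with $c_0=g_1$ and $c_j=g_{j+1}-g_j$. Finally let
$$
\Delta(g)=\max_{[a,b]}|H_g|,\qquad \|g\|_t^2=\int_0^\infty g(x)^2e^{-tx}dx .
$$

The first lemma reduces the study of all estimators to the study of weights. Part (ii) is a version of the duality of Polyanskiy & Wu (2021), arranged so that no constant factor is lost in the variance as $\varepsilon\to0$.

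**Lemma 1.** *(i) For every weight $g$ and spectrum $\nu$,*
$$
\mathbb E_\nu(\hat\theta_g-\theta)^2\le\Delta(g)^2+\Big(\frac1N+\frac3{N^2}\Big)\theta\,\|g\|_a^2+b^2e^{-N}.
$$
*(ii) Let $\nu_0$ be a spectrum and $0<\varepsilon\le1/2$. Let $R$ be the minimax risk of $D$ over the spectra $\nu\ge(1-2\varepsilon)\nu_0$. Then $D$ has a weight $g$ with $\Delta(g)\le\pi\sqrt R/\varepsilon$ and*
$$
(1-\varepsilon)\theta(\nu_0)\|g\|_b^2+\varepsilon a\|g\|_a^2\le\frac{NR}{1-\varepsilon}+(b+\Delta(g))^2 .
$$

By (2), $\Delta$ is bounded away from zero on the weights of any fixed detector. Part (ii) therefore shows that no fixed detector estimates $\theta$ consistently.

### 3.2 The optimal detector

Let $K(r)=\int_0^1\{(1-u^2)(1-r^2u^2)\}^{-1/2}du$ and $K'(r)=K(\sqrt{1-r^2})$. Put
$$
r=\frac a{2b-a},\qquad v=\frac{2b-a}{4K(r)},\qquad \kappa=\frac{K'(r)}{2\pi K(r)} .\tag{3}
$$
The next two lemmas identify $v\log N$ and $\kappa\log N$ as the cost, in squared norm and in layers, of making the bias negligible.

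**Lemma 2.** *There are detectors $D_N$ with at most $(\kappa+o(1))\log N$ layers, and weights $g_N$ for them, such that*
$$
\Delta(g_N)\le N^{-1/2},\qquad\|g_N\|_a^2\sim v\log N,\qquad\sup_{[0,1]}|g_N|=O(\log N).
$$

**Lemma 3.** *Let $N\to\infty$ along any sequence. Let $g_N$ be weights for detectors with $k_N$ layers, with $\Delta(g_N)\le N^{-1/2+o(1)}$ and $\|g_N\|_a\le N^{o(1)}$. Then*
$$\liminf\frac{\|g_N\|_b^2}{\log N}\ge v .$$
*If this ratio tends to $v$, then $\liminf k_N/\log N\ge\kappa$.*

**Theorem 1.** *As $N\to\infty$ the following hold.*

*(i) The optimal risk satisfies*
$$R_\infty(N)\sim bv\,\frac{\log N}N ,$$
*and it is attained asymptotically by $D_N$ and $\hat\theta_{g_N}$.*

*(ii) If $\kappa'<\kappa$ and $k_N\le\kappa'\log N$, then $\liminf R_{k_N}(N)/R_\infty(N)>1$.*

*(iii) Fix a spectrum $\nu_0$ and restrict the supremum in the risk to $\nu\ge(1-2/\log N)\nu_0$. Then (i) holds with $\theta(\nu_0)$ in place of $b$, for the same detectors and estimators.*

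Part (iii) applies in particular to a monochromatic $\nu_0$. Thus the factor $\log N$ must be paid even when only a vanishing fraction of the beam is unknown.

**Corollary 1.** *Let $\hat\theta=\hat\theta_{g_N}$. For every spectrum,*
$$
\sqrt{N/\log N}\,(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,v\theta).
$$
*Hence $\hat\theta\pm z\,(v|\hat\theta|\log S/S)^{1/2}$, where $z$ is the upper $\eta/2$ standard normal quantile, is a confidence interval of asymptotic level $1-\eta$.*

### 3.3 Detectors with few layers

**Theorem 2.** *There are constants $C$ and $N_0$, depending only on $a$ and $b$, such that for all $N\ge N_0$ and $1\le k\le\log N$,*
$$
C^{-1}k\,N^{-2k/(2k+1)}\le R_k(N)\le Ck\,N^{-2k/(2k+1)} .
$$
*The upper bound is attained by the depths*
$$
x_j=\ell\sin^2\frac{j\pi}{2k},\qquad \ell=\frac{k}{3eb}N^{-1/(2k+1)} .\tag{4}
$$

For fixed $k$, the layers in (4) become thin and absorb a vanishing fraction of the beam.

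### 3.4 Detectors with identical layers

Let $D_{k,\chi}$ have $k$ layers of thickness $\chi$, as in Anevski *et al.* (2016). Put
$$
\alpha_\chi=\tanh\frac{a\chi}4,\qquad\beta_\chi=\tanh\frac{(2b-a)\chi}4,\qquad r_\chi=\frac{\alpha_\chi}{\beta_\chi},
$$
$$
\gamma=\frac1{K(r_\chi)}\int_0^{\beta_\chi}\frac{du}{\sqrt{(1-u^2)(1-r_\chi^2u^2)}}\in(0,1).
$$

**Theorem 3.** *For every fixed $\chi>0$,*
$$
\inf_kR(N,D_{k,\chi})=N^{-1+\gamma+o(1)} .
$$
*This rate is attained whenever $k\ge(a\chi)^{-1}\log N$.*

## 4 A numerical illustration

Anevski *et al.* (2016) consider wavelengths from 2.4 to 4.9 Å, layers with $\chi=0.0214$ Å$^{-1}$, and $N$ up to $10^7$ in their confidence intervals. For this band $r=0.324$, $K(r)=1.615$ and $K'(r)=2.554$, so that
$$
v\approx1.15\text{ Å},\qquad\kappa\approx0.25,\qquad\gamma\approx0.025 .
$$
At $N=10^7$ we get $\kappa\log N\approx4$ and $(bv\log N/N)^{1/2}\approx0.003$ Å. The loss of rate from identical layers is small for such thin films, but the sufficient number of layers in Theorem 3 is about 300.

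These figures are leading terms only. The expansions are in $\log N$, and the corrections may be substantial at this sample size.

## 5 Conclusions

The assumption of a monochromatic beam can be dropped at the cost of a factor of order $\sqrt{\log N}$ in the standard error. The number of layers must then grow like $\kappa\log N$, and their thickness cannot be one fixed value. A thick layer may be built from consecutive films sharing one counter, so $\kappa\log N$ is also the required number of readout channels.

Two refinements are left open. When $k/\log N$ has a limit in $(0,\kappa)$, we have found the order of the risk and shown that it exceeds the optimum, but we have not found its constant. We have also not identified the factor $N^{o(1)}$ in Theorem 3. The model excludes scattering, undetected absorptions and error in the cross-section.

## 6 Appendix

Constants $C$ depend only on $a$ and $b$, and in the proof of Theorem 3 also on $\chi$. We begin with two auxiliary lemmas.

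For $0<\alpha<\beta$ put $E=[\alpha,\beta]$, $r=\alpha/\beta$, $K=K(r)$, and
$$
d\sigma(s)=\frac{\beta}{\pi K}\frac{\mathbf 1_E(s)\,ds}{\sqrt{(s^2-\alpha^2)(\beta^2-s^2)}},\qquad\omega(z)=\int\log\Big|\frac{z+s}{z-s}\Big|\,d\sigma(s).
$$
This is the classical condenser measure of Zolotarev's problem, cf. Saff & Totik (1997). Write $|\sigma|$ for its mass. Define $s_1<\dots<s_n$ by $\sigma([\alpha,s_j])=j|\sigma|/n$, and let
$$B_n(z)=\prod_{j=1}^n\frac{z-s_j}{z+s_j}.$$

**Lemma 4.** *The function $\omega$ is continuous on $\{\operatorname{Re}z\ge0\}$ and harmonic in $\{\operatorname{Re}z>0\}\setminus E$. It equals $1$ on $E$ and vanishes on the imaginary axis and at infinity. Moreover, $|\sigma|=K'(r)/(\pi K)$, and for $x>\beta$,*
$$
\omega(x)=\frac1K\int_0^{\beta/x}\frac{du}{\sqrt{(1-u^2)(1-r^2u^2)}},\qquad
\frac1{2\pi}\int_{\mathbb R}\omega(x+iy)\,dy=\int s\,d\sigma=\frac\beta{2K}.\tag{5}
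$$
*As $n\to\infty$, for fixed $x>\beta$,*
$$
\max_E|B_n|\le e^{-n/|\sigma|+o(n)},\qquad |B_n(x)|=e^{-n\omega(x)/|\sigma|+o(n)} .\tag{6}
$$

*Proof.* Continuity holds because $\sigma$ has a density in $L^{3/2}$. Harmonicity and the zero boundary values are clear from the definition. The mass and first moment are standard integrals.

On the positive axis, $\omega'(x)=\mathrm{p.v.}\int2s(s^2-x^2)^{-1}d\sigma(s)$. The substitution $u=s^2$ turns this into the Stieltjes transform of an arcsine law. Hence $\omega'=0$ on $(\alpha,\beta)$, and
$$\omega'(x)=-\frac{\beta}{K}\{(x^2-\alpha^2)(x^2-\beta^2)\}^{-1/2},\qquad x>\beta .$$
Integration from infinity gives the first formula in (5), and also $\omega=1$ on $E$. The second formula follows from $\int\log|(x+iy+s)/(x+iy-s)|\,dy=2\pi s$ for $x>s$.

The empirical measure of the $s_j$ converges weakly to $\sigma/|\sigma|$, which gives the second part of (6). For the first part, truncate the kernel $\log|(z+s)/(z-s)|$ from above at a level $M$. The truncated potentials converge uniformly on $E$ as $n\to\infty$. By Dini's theorem their limits increase to $1/|\sigma|$, uniformly on $E$, as $M\to\infty$. ∎

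Except in the proof of Theorem 3, we apply Lemma 4 with
$$\alpha=a/2,\qquad\beta=b-a/2 .$$
Then $E+\alpha=[a,b]$, $|\sigma|=2\kappa$ and $\int s\,d\sigma=v$.

The next inequality is a form of the sensitivity integral of Bode (1945). The corresponding minimum norm problem occurs in control theory, cf. Braslavsky *et al.* (2007).

**Lemma 5.** *For every weight $g$ and all $t,Y>0$,*
$$
\|g\|_{2t}^2\ge\frac1{2\pi}\int_{-Y}^Y\big(-2\log|F_g(t+iy)|-1\big)\,dy .
$$

*Proof.* Let $\Phi(z)=\mathcal Lg(t+z)$. By (2), $\Phi$ is bounded and $O(1/|z|)$ on $\{\operatorname{Re}z\ge0\}$. The function $V=\log|(1-\Phi)e^{\Phi}|$ is therefore subharmonic, bounded above, and $O(|z|^{-2})$ at infinity. It is dominated by its Poisson integral:
$$
V(x)\le\frac1\pi\int\frac{xV(iy)}{x^2+y^2}\,dy,\qquad x>0 .
$$
Multiplying by $x$ and letting $x\to\infty$ gives $\int V(iy)\,dy\ge0$.

Now $|\Phi|^2-2V=|1-\Phi|^2-1-\log|1-\Phi|^2$, which is nonnegative. By Plancherel's theorem, its integral along the imaginary axis is at most $2\pi\|g\|_{2t}^2$. Restrict the integral to $[-Y,Y]$ and drop the term $|1-\Phi|^2$. ∎

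***Proof of Lemma 1.*** (i) Given $S=m\ge1$, the estimator is distributed as the mean of $m$ independent copies of $g(Z)$. Its bias is at most $\Delta(g)$, and by (1) its variance is at most $\theta\|g\|_a^2/m$. The inequality $1/m\le1/(m+1)+3/\{(m+1)(m+2)\}$ gives $\mathbb E[S^{-1};S\ge1]\le N^{-1}+3N^{-2}$. The event $S=0$ contributes at most $b^2e^{-N}$.

(ii) Put $\nu_1=(1-\varepsilon)\nu_0+\varepsilon\delta_a$. Let $\phi$ be a signed measure on $[a,b]$ with mass zero and total variation one, and put $Q^2=\sum_ip_i(\phi)^2/p_i(\nu_1)$. The spectra
$$
(1-\varepsilon)\nu_1+\varepsilon|\phi|+t\phi,\qquad|t|\le\varepsilon,
$$
dominate $(1-\varepsilon)\nu_1\ge(1-2\varepsilon)\nu_0$. The Fisher information for $t$ in the counts is thus at most $NQ^2/(1-\varepsilon)$.

Use the prior density $\varepsilon^{-1}\cos^2(\pi t/2\varepsilon)$, whose information is $\pi^2/\varepsilon^2$. The van Trees inequality (Gill & Levit, 1995) gives
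$$
R\ge\frac{\theta(\phi)^2}{NQ^2/(1-\varepsilon)+\pi^2/\varepsilon^2}.
$$
Hence $\theta(\phi)\le MQ+\pi\sqrt R/\varepsilon$, where $M^2=NR/(1-\varepsilon)$.

Let $\mathcal K\subset C[a,b]$ consist of the functions $\sum_ig_ip_i$ with $\operatorname{Var}_{\nu_1}g(Z)\le M^2$. Since $\sum_ip_i=1$, this closed convex set is the sum of a compact ellipsoid and the constants. Its support function is infinite at measures of nonzero mass, and equals $MQ$ at $\phi$. By the Hahn–Banach theorem, the function $\mu\mapsto\mu$ is within $\pi\sqrt R/\varepsilon$ of an element of $\mathcal K$.

The corresponding weight has $\Delta(g)\le\pi\sqrt R/\varepsilon$ and $\mathbb E_{\nu_1}g(Z)^2\le M^2+(b+\Delta(g))^2$. Finally, $f_{\nu_1}(x)\ge(1-\varepsilon)\theta(\nu_0)e^{-bx}+\varepsilon ae^{-ax}$ by (1). ∎

***Proof of Lemma 2.*** We construct a smooth kernel and then replace it by a step function with $n+o(n)$ jumps.

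*Step 1: the smooth kernel.* Define $h$ by $\mathcal Lh=1-B_n$. It is a linear combination of the functions $e^{-s_jx}$, and
$$h(0)=A:=2\sum_js_j\sim nv/\kappa .$$
On the imaginary axis $|B_n|=1$, so $2\operatorname{Re}\mathcal Lh=|\mathcal Lh|^2$. Thus $h(|x|)$ is the autocorrelation of $h$, which gives $\int h^2=A$ and $|h|\le A$.

Put $\psi=e^{\alpha x}h$. Then
$$
\|\psi\|_a^2=A,\qquad 1-\mathcal L\psi(\mu)=B_n(\mu-\alpha).
$$
The Laplace transforms of $xh$ and $(xh)'$ are $B_n'$ and $zB_n'$, and $|B_n'(iy)|\le A/(\alpha^2+y^2)$. Since $xe^{-\alpha x}\psi'=(xh)'-h+\alpha xh$, Plancherel's theorem gives
$$
\|x\psi'\|_a^2\le Cn^2 .\tag{7}
$$

Expanding the product $B_n$ expresses $\psi$ as a signed sum of convolutions of the functions $2s_je^{-(s_j-\alpha)x}$. Also $s_j-\alpha\ge(j/n)^2/C$, because $\sigma([\alpha,s])\le C\sqrt{s-\alpha}$. Hence, for some constant $C_0>0$,
$$
\sup|\psi|\le2\beta\prod_j\Big(1+\frac{2s_j}{s_j-\alpha}\Big)\le e^{C_0n}.\tag{8}
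$$

*Step 2: a coarse partition.* Let $t_0=0$, $t_1=n^{-2}$ and
$$
t_{l+1}=t_l+\min\{n^{-3/4}t_l,\ (\log n)/(4a)\}.
$$
Stop at the first $t_J\ge2C_0n/a$ and put $t_{J+1}=\infty$. Then $J=O(n/\log n)$. On $I_l=[t_l,t_{l+1})$ define the constants $\bar\psi=\psi(t_l)$ and $w=\sup_{I_l}|\psi-\psi(t_l)|$.

The first cell contributes $O(1)$ to $\|w\|_a^2$ because $|h|\le A$. So does the last, by (8). For the other cells, the Cauchy–Schwarz inequality gives
$$
\int_{I_l}w^2e^{-ax}\le|I_l|^2e^{a|I_l|}\int_{I_l}\psi'^2e^{-ax}\le n^{-5/4}\int_{I_l}x^2\psi'^2e^{-ax}.
$$
By (7), $\|w\|_a^2=O(n^{3/4})$.

*Step 3: restoring the zeros of the bias.* We use the classical argument for the Markov moment problem, cf. Krein & Nudel'man (1977). Let $\mu_0=b+1$ and $\mu_j=s_j+\alpha$ for $1\le j\le n$. The set
$$
\mathcal M=\{(\mathcal Lq(\mu_j))_{j=0}^n:\ |q|\le w\}\subset\mathbb R^{n+1}
$$
is convex and, by weak-* compactness, compact. Among the $q$ with $|q|\le w$ and $\mathcal Lq(\mu_j)=\mathcal L(\psi-\bar\psi)(\mu_j)$ for $1\le j\le n$, choose one that maximises $\mathcal Lq(\mu_0)$.

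Its image is a boundary point of $\mathcal M$. So $q$ maximises $\int qP$ over $|q|\le w$, for some nonzero $P(x)=\sum_{j=0}^n\xi_je^{-\mu_jx}$. This forces $q=w\operatorname{sgn}P$ almost everywhere.

Since $P$ has at most $n$ real zeros, $g=\bar\psi+q$ is a step function with at most $n+J$ jumps. Take these jumps as the depths of the detector. As $|g-\psi|\le2w$, we have $\|g\|_a^2\sim A$ and $\sup_{[0,1]}|g|=O(n)$.

The function $\mathcal L(g-\psi)(z+\alpha)$ belongs to the Hardy space $H^2$ of the right half-plane, has norm $\|g-\psi\|_a$, and vanishes at every $s_j$. Division by $B_n$ preserves this norm. Therefore, for $\mu\in[a,b]$,
$$
|F_g(\mu)|\le|B_n(\mu-\alpha)|\Big(1+\frac{\|g-\psi\|_a}{\sqrt{2\mu-a}}\Big).
$$
By (6), $\Delta(g)\le e^{-n/(2\kappa)+o(n)}$. Take $n=\lceil(1+\eta_N)\kappa\log N\rceil$, with $\eta_N\downarrow0$ slowly enough that $\Delta(g)\le N^{-1/2}$. Then $A\sim v\log N$, and the lemma follows. ∎

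***Proof of Lemma 3.*** Replace $g=g_N$ by $g\mathbf 1_{[0,T)}$, where $T=a^{-1}\log N$. This adds at most one jump and increases no norm. It changes $F_g$ on $[a,b]$ by at most $\|g\|_ae^{-aT/2}/\sqrt a$, so the hypotheses are preserved. Define the superharmonic functions
$$
u_N(z)=-\frac2{\log N}\log|F_g(z+\alpha)|,\qquad\operatorname{Re}z>0 .
$$

*Step 1: the norm.* We have $u_N\ge1-o(1)$ on $E$. Since $|F_g(z+\alpha)|\le1+\|g\|_a/\sqrt{2\operatorname{Re}z}$, we also have $u_N\ge-o(1)$ on every half-plane $\{\operatorname{Re}z\ge\delta\}$. Apply the minimum principle to $u_N-\omega$ on $\{\operatorname{Re}z>\delta\}\setminus E$, and let $\delta\to0$. This gives
$$
u_N\ge\omega-o(1)\quad\text{uniformly on compact subsets of }\{\operatorname{Re}z>0\}.\tag{9}
$$
For $x>\beta$ we have $2(x+\alpha)>b$, so Lemma 5 gives
$$
\frac{\|g\|_b^2}{\log N}\ge\frac1{2\pi}\int_{-Y}^Yu_N(x+iy)\,dy-\frac Y{\pi\log N}.\tag{10}
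$$
Let $N\to\infty$ and then $Y\to\infty$. By (9) and (5), the lower limit of the left side is at least $v$.

*Step 2: the zeros in the case of equality.* Suppose that $\|g\|_b^2/\log N\to v$. Pass to a subsequence along which $k_N/\log N$ tends to its lower limit.

Superharmonic functions on a domain that are locally uniformly bounded below either tend to $+\infty$ locally uniformly, or have a subsequence converging in $L^1_{\rm loc}$ to a superharmonic function (Hörmander, 1983, Theorem 4.1.9). The first case is excluded by (10). So we may assume $u_N\to u$ in $L^1_{\rm loc}$, and $u\ge\omega$ by (9).

Integrate (10) over $\beta+1\le x\le\beta+2$, and let $N\to\infty$ and then $Y\to\infty$. By (5), the integral of $u-\omega$ over this vertical strip is zero. But $u-\omega$ is nonnegative and superharmonic on the connected set $\{\operatorname{Re}z>0\}\setminus E$, so it vanishes there. Thus $u_N\to\omega$ in $L^1_{\rm loc}$.

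Taking Laplacians, we see that $2/\log N$ times the counting measure of the zeros of $F_g(\cdot+\alpha)$ converges vaguely to $\sigma$. Hence, for every $\delta>0$, the function $H_g$ has at least $(\kappa-o(1))\log N$ zeros in the strip $|\operatorname{Im}z|<\delta$, counted with multiplicity.

*Step 3: the number of layers.* We bound the number of these zeros as in Pólya & Szegő (1972, Part III, Problem 206.2). Write $H_g(z)=z-\sum_{j=0}^mc_je^{-zx_j}$, with $1\le m\le k_N+1$, $x_m\le T$ and $c_m\ne0$. After an arbitrarily small increase of $\delta$, there are no zeros on the lines $\operatorname{Im}z=\pm\delta$.

On each of these lines, $\operatorname{Im}H_g$ is a nonzero real exponential sum with at most $m+1$ terms, so it vanishes at most $m$ times. The argument of $H_g$ therefore changes by at most $\pi(m+1)$ along any segment of the line. Across the strip, the change of argument tends to $0$ far to the right, and to $2\delta x_m$ in absolute value far to the left.

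By the argument principle, the strip contains at most $m+1+\delta T/\pi$ zeros. Hence $\kappa\le\liminf k_N/\log N+\delta/(\pi a)$ for every $\delta>0$. ∎

***Proof of Theorem 1.*** The upper bounds in (i) and (iii) follow from Lemma 1(i) and Lemma 2. For (iii), note that $\theta(\nu)\le\theta(\nu_0)+2b/\log N$ on the restricted class.

For the lower bound in (iii), it suffices to consider sequences of detectors whose restricted minimax risk is $R=O(\log N/N)$. Lemma 1(ii) with $\varepsilon=1/\log N$ gives weights with $\Delta(g)\le N^{-1/2+o(1)}$, $\|g\|_a=O(\log N)$ and
$$
\theta(\nu_0)\|g\|_b^2\le(1+o(1))NR+O(1).
$$
Lemma 3 yields $\liminf NR/\log N\ge\theta(\nu_0)v$. The choice $\nu_0=\delta_b$ proves the lower bound in (i).

If (ii) failed, then along a subsequence some detectors with at most $\kappa'\log N$ layers would satisfy $NR(N,D)/\log N\to bv$. The weights above, for $\nu_0=\delta_b$, would then have $\|g\|_b^2/\log N\to v$. Lemma 3 gives $\kappa'\ge\kappa$, a contradiction. ∎

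***Proof of Corollary 1.*** By Lemmas 2 and 3, both $\|g_N\|_a^2$ and $\|g_N\|_b^2$ are asymptotic to $v\log N$. Together with (1) and the bias bound, this gives
$$\operatorname{Var}g_N(Z)\sim v\theta\log N,\qquad\mathbb Eg_N(Z)=\theta+O(N^{-1/2}).$$
Furthermore,
$$
\mathbb E[g_N(Z)^2;Z>1]\le\frac{b\,(\|g_N\|_a^2-\|g_N\|_b^2)}{1-e^{-(b-a)}}=o(\log N),
$$
while $g_N=O(\log N)$ on $[0,1]$. So Lindeberg's condition holds for the mean of $m$ copies of $g_N(Z)$, uniformly for $N/2\le m\le2N$. Condition on $S$, and use $S/N\to1$ in probability together with Slutsky's theorem. ∎

***Proof of Theorem 2.*** *Upper bound.* The depths (4) are Chebyshev points. Let $d_j=2(-1)^{j-1}/x_j$ for $1\le j<k$, and $d_k=(-1)^{k-1}/x_k$. The Chebyshev differentiation formula states that $Q'(0)=\sum_jd_jQ(x_j)$ for polynomials $Q$ of degree at most $k$ with $Q(0)=0$; cf. Trefethen (2000, Chapter 6). Hence $g=\sum_jd_j\mathbf 1_{[0,x_j)}$ satisfies $\int gP=P(0)$ for all polynomials $P$ of degree less than $k$.

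The $d_j$ alternate in sign and decrease in size, so $|g_i|\le2/x_i$. Since $x_1\ge\ell/k^2$,
$$
\int g^2\le4\sum_{i=1}^k\frac{x_i-x_{i-1}}{x_i^2}\le\frac8{x_1}\le\frac{8k^2}\ell,\qquad\int|g|\le3k .
$$
Taylor's formula for $e^{-\mu x}$ now gives, on $[a,b]$,
$$|F_g|\le3k\,\frac{(b\ell)^k}{k!}\le\Big(\frac{3eb\ell}k\Big)^k=N^{-k/(2k+1)} .$$
The bound follows from Lemma 1(i).

*Lower bound.* We first prove, by the interpolation method of Turán (1984), that every weight of a $k$-layer detector satisfies
$$
|H_g(z)|\le\Big(\frac{2e|z-a|}{b-a}\Big)^{k+1}\Delta(g),\qquad\operatorname{Re}z\ge b .\tag{11}
$$
Put $\tau=(b-a)/(k+1)$ and $m=(z-a)/\tau$, so that $\operatorname{Re}m\ge k+1$. Let $P(y)=\sum_{q=0}^{k+1}P_qy^q$ be the Hermite interpolant of $y^m$ at the nodes $1,1,e^{-\tau x_1},\dots,e^{-\tau x_k}$.

The identity $f(z)=\sum_qP_qf(a+q\tau)$ holds when $f(\mu)$ is $1$, $\mu$ or $e^{-\mu x_j}$. It therefore holds for $f=H_g$.

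The nodes lie in $(0,1]$, so the divided differences of $y^m$ of order $l\le k+1$ are bounded by $|\binom ml|\le|m|^l/l!$. Newton's formula gives
$$
\sum_q|P_q|\le\sum_{l=0}^{k+1}\frac{(2|m|)^l}{l!}\le\Big(\frac{2e|m|}{k+1}\Big)^{k+1},
$$
which proves (11).

Now let $D$ have $k$ layers; fewer layers can be subdivided without increasing the risk. Put $R=R(N,D)\le b^2$ and $\rho=NR/k$. Lemma 1(ii) with $\varepsilon=1/2$ gives a weight with
$$
\Delta(g)\le2\pi\sqrt R,\qquad\|g\|_a^2\le C(1+NR).\tag{12}
$$
Let $t=b+\|g\|_a^2/k$, so that $t\le C(1+\rho)$. By Lemma 5 with $Y=t$, the average of $-2\log|F_g(t+iy)|$ over $|y|\le t$ is at most $1+\pi k$. So there is a point $z$ with $\operatorname{Re}z=t$, $|z|\le2t$ and $|H_g(z)|\ge|z|e^{-3k}$.

By (11) and (12),
$$k\rho/N=R\ge\{C(1+\rho)\}^{-2k}.$$
This implies $1+\rho\ge N^{1/(2k+1)}/C$, with a new constant $C$. For large $N$ and $k\le\log N$, Theorem 1 gives $\rho\ge bv/2$. We conclude that $\rho\ge N^{1/(2k+1)}/C$. ∎

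***Proof of Theorem 3.*** Keep $\alpha=a/2$ and put $\zeta=e^{-(\mu-\alpha)\chi}$. The band becomes an interval $\Gamma$ in the unit disc. The map $W(\zeta)=(1-\zeta)/(1+\zeta)$ takes the disc to the right half-plane, $\Gamma$ to $[\alpha_\chi,\beta_\chi]$, and $0$ to $1$. Let $\sigma,\omega,B_n$ now refer to the interval $[\alpha_\chi,\beta_\chi]$. By (5), $\omega(1)=\gamma$.

For a weight of $D_{k,\chi}$, equation (2) gives
$$
H_g'(\mu)=G(\zeta):=1+\sum_{j=1}^kG_j\zeta^j,\qquad G_j=j\chi\,c_je^{-j\alpha\chi}.\tag{13}
$$
The obstruction is that $G(0)=1$ for every weight.

*Lower bound.* Let $k=k_N$ be arbitrary and $R=R(N,D_{k,\chi})$. By Theorem 1, $NR\ge1$ for large $N$. So the weight in (12) has $\|g\|_a\le C\sqrt{NR}$.

Since $|g_i|\le Ce^{i\alpha\chi}\|g\|_a$, we have $|G_j|\le Cj\sqrt{NR}$. Thus $G/\sqrt{NR}$ is bounded on compact subsets of the disc, uniformly in $N$. In particular $|H_g^{(m)}|\le C_m\sqrt{NR}$ on $[a,b]$ for each $m\ge2$.

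For $0<\delta\le b-a$, the interpolation inequality for derivatives (DeVore & Lorentz, 1993, Chapter 2, Section 5) states that
$$
\max_{[a,b]}|H_g'|\le C_m\Big(\delta^{-1}\Delta(g)+\delta^{m-1}\max_{[a,b]}|H_g^{(m)}|\Big).
$$
Taking $\delta=N^{-1/(2m)}$ with $m$ arbitrarily large gives $\max_\Gamma|G|\le\sqrt R\,N^{o(1)}$.

The superharmonic function $u_N=-2\log|G/\sqrt{NR}|/\log N$ is therefore at least $1-o(1)$ on $\Gamma$, and at least $-o(1)$ on compact subsets of the disc. Compare it with $\omega\circ W$ on discs of radius close to one, as in (9). This gives $u_N(0)\ge\gamma-o(1)$. Since $u_N(0)=\log(NR)/\log N$, we obtain $R\ge N^{-1+\gamma-o(1)}$.

*Upper bound.* Take $n=\lceil\frac12|\sigma|\log N\rceil$ and expand
$$B_n(W(\zeta))/B_n(1)=1+\sum_{j\ge1}G_j\zeta^j .$$
By (6), this function is bounded by $N^{\gamma/2+o(1)}$ in the disc and by $N^{(\gamma-1)/2+o(1)}$ on $\Gamma$. The first bound gives $\sum_jG_j^2\le N^{\gamma+o(1)}$.

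On $\Gamma$ we have $|\zeta|\le e^{-\alpha\chi}$. So the second bound remains valid when the series is truncated at any $k\ge(a\chi)^{-1}\log N$.

Define $c_1,\dots,c_k$ by (13), and choose $c_0$ so that $H_g(a)=0$. Integrating $H_g'$ gives $\Delta(g)\le N^{(\gamma-1)/2+o(1)}$. Since $g=\sum_{j=0}^kc_j\mathbf 1_{[j\chi,\infty)}$ and $|c_0|\le a+\sum_{j\ge1}|c_j|e^{-ja\chi}$,
$$
\|g\|_a\le C\Big(1+\sum_{j=1}^k\frac{|G_j|}j\Big)\le N^{\gamma/2+o(1)} .
$$
Lemma 1(i) completes the proof. ∎
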